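# Markov Properties without Positivity: Approximate Factorization, Memory Demands and the Chromatic Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov properties are meant to reduce a multidimensional distribution to low-dimensional ones. The Hammersley–Clifford theorem, which provides this reduction, fails for probability distributions with zeros, and for Gödel's $t$-norm it fails even without zeros. We show that the local Markov property alone provides a reduction outside a small exceptional set, at a price controlled by the chromatic number of the graph. First, for Gödel's and product $t$-norms, a locally Markov distribution of finite-valued variables equals, outside a fraction $\varepsilon$ of configurations, a maximum of factorizing functions whose number depends only on $\varepsilon$ and the chromatic number. Then, for any continuous $t$-norm, a fixed graph and $q$-valued variables, we recover it outside such a fraction from $q^{\omega+o(1)}\varepsilon^{1-\chi^*}$ of its values, where $\omega$ is the clique number and $\chi^*$ the fractional chromatic number. As a consequence, for a fixed graph with $\chi^*\le\omega+2$, the minimax $L^1$ rate of estimating a Lipschitz Markov density on the unit cube from $N$ observations is $N^{-1/(\omega+2)+o(1)}$, with no positivity assumption. Examples show that the chromatic term cannot be omitted and that the pairwise Markov property is not sufficient.

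## 1 INTRODUCTION

Graphical models are useful because a distribution of many variables can be kept in the form of a few small tables. In probability theory, the step from conditional independence to these tables is made by the Hammersley–Clifford theorem: a strictly positive distribution with the pairwise Markov property factorizes over the complete subsets of the graph (Grimmett 1973), (Lauritzen 1996). Without positivity, even the global Markov property does not imply factorization (Moussouris 1974). The known remedies restrict the graph to be decomposable, or impose conditions on the distribution or its support (Geiger et al. 2006), (Chandgotia 2017), (Kahle and Sullivant 2024).

Markov properties of possibility distributions, parameterized by a continuous $t$-norm, were introduced in (Vejnarová 2000). That paper ends with two problems: to treat Gödel's $t$-norm, and to find a possibilistic counterpart of the Hammersley–Clifford theorem. For Gödel's $t$-norm positivity is of no help, since only the order of the values matters. Example 5 of that paper remains a counterexample when its zeros are replaced by $\frac12$.

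We therefore put no condition on the zeros or on the graph, and ask what the local Markov property yields when a small fraction of configurations may be disregarded. In Section 3 we obtain, for Gödel's and product $t$-norms, a factorization in pieces. Their number does not depend on the number of variables or of their values. In Section 4 we bound the memory demands for all continuous $t$-norms. For a fixed graph, the exponent of the number of values is, up to an arbitrarily small loss, the clique number $\omega$, as if the distribution factorized.

For smooth distributions of real variables the exceptional sets can be absorbed in the approximation error (Section 5). This has a consequence in statistics. For positive Lipschitz Markov densities, Vandermeulen et al. (2025) used the Hammersley–Clifford theorem to obtain the $L^1$ rate $N^{-1/(\omega+2)}$. Without positivity, the best general bound known to us is $N^{-1/(r+2)}$ up to logarithms, where $r$ is the resilience of the graph (Vandermeulen et al. 2024). For a square grid with $n$ vertices, $r$ is of order $\sqrt n$. We show that the exponent $1/(\omega+2)$ remains correct without positivity whenever the fractional chromatic number is at most $\omega+2$. This covers all grids, planar graphs and perfect graphs. For some triangle-free graphs, on the other hand, the exponent is arbitrarily close to zero.

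The constants in Sections 4 and 5 depend on the graph, and we make no claim about computational efficiency.

## 2 BASIC TERMINOLOGY

### 2.1 TRIANGULAR NORMS

A *$t$-norm* $T$ is a commutative, associative and isotone operation on $[0,1]$ with neutral element 1. We write $a*b$ for $T(a,b)$ and always assume that $T$ is continuous. Thus $a\le b$ implies $a=b*c$ for some $c$. *Gödel's $t$-norm* is the minimum and *product $t$-norm* is ordinary multiplication. A number $t$ is *idempotent* if $t*t=t$.

We need the following form of the ordinal sum representation of Mostert, Shields and Ling; see (Klement et al. 2000).

**Proposition 1** *The non-idempotent elements of $T$ form a disjoint union of open intervals. For each such interval $(t^-,t^+)$ there is a function $g:[0,1]\to[0,\infty]$, constant on $[0,t^-]$, strictly decreasing on $[t^-,t^+]$ and zero on $[t^+,1]$, such that*

$$g(a*b)=\min\big(g(0),\,g(a)+g(b)\big)\qquad\text{for all }a,b\in[0,1].$$

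We fix one such function for each interval, and denote by $g_t$ the one belonging to the interval that contains $t$.

### 2.2 GRAPHS AND MARKOV PROPERTIES

Let $G=(V,E)$ be a graph with $n$ vertices. The set of neighbours of $v$ is $bd(v)$, and $cl(v)=bd(v)\cup\{v\}$. A set of vertices is *complete* if all its pairs are adjacent, and *stable* if none are. The *clique number* $\omega$ is the largest size of a complete set. The *fractional chromatic number* $\chi^*$ is the least total of non-negative weights on stable sets such that every vertex is covered with weight at least 1. It does not exceed the chromatic number.

Let $\mathbf X=\times_{v\in V}\mathbf X_v$. The configuration obtained from $x\in\mathbf X$ by replacing $x_v$ with $a$ is denoted by $x[v{:}a]$. A *distribution* is any function $\pi:\mathbf X\to[0,1]$. We do not require normality, since we will restrict distributions to smaller product sets.

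We say that $\pi$ *splits* along a partition $(A,Z,B)$ of $V$ if

$$\pi(x)=\varphi(x_A,x_Z)*\psi(x_Z,x_B)\qquad(1)$$

for some $\varphi,\psi$ with values in $[0,1]$.

This is the conditional $T$-independence $I_T(A,B|Z)$ of (Vejnarová 2000). The latter means that $\pi=\pi_{A|Z}*\pi_{BZ}$, where marginals are suprema and $\pi_{A|Z}*\pi_Z=\pi_{AZ}$, so it implies (1). Conversely, given (1), write $\psi=(\sup_{x_B}\psi)*\psi'$. Then $\pi=\pi_{AZ}*\psi'$ and $\pi_{BZ}=\pi_Z*\psi'$, whence $\pi=\pi_{A|Z}*\pi_{BZ}$.

A distribution has

(P) the *pairwise Markov property* if it splits along $(\{u\},V\setminus\{u,v\},\{v\})$ for all distinct non-adjacent $u,v$;

(L) the *local Markov property* if it splits along $(\{v\},bd(v),V\setminus cl(v))$ for all $v$;

(G) the *global Markov property* if it splits along every partition with no edge between $A$ and $B$.

We have (G) $\Rightarrow$ (L) $\Rightarrow$ (P), and each property is inherited by restrictions to product subsets. Under (L) we fix representations

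$$\pi(x)=\varphi_v(x_{cl(v)})*\psi_v(x_{V\setminus\{v\}}),\qquad v\in V.\qquad(2)$$

Probability is a special case. For a probability table, or a continuous density on $[0,1]^V$, conditional independence along $(A,Z,B)$ says that every section with fixed $x_Z$ is a product of a function of $x_A$ and a function of $x_B$. After division by a constant, this is (1) for product $t$-norm.

### 2.3 RECTANGLES

Let $u,v$ be distinct non-adjacent vertices. A *rectangle* at $x$ consists of $x$ and three further corners

$$x'=x[u{:}a],\qquad x''=x[v{:}b],\qquad x'''=x[u{:}a][v{:}b].$$

**Lemma 1** *Let $\pi$ satisfy (P), let $x,x',x'',x'''$ be a rectangle and let $t\in(0,1]$.*

*(i) If $t$ is idempotent and $\pi(x'),\pi(x'')\ge t$, then $\pi(x)\ge t$.*

*(ii) If $t$ is not idempotent and $\pi(x'),\pi(x''),\pi(x''')\ge t$, put*

$$\xi=g_t(\pi(x'))+g_t(\pi(x''))-g_t(\pi(x''')).$$

*Then $\pi(x)\ge t$ iff $\xi\le g_t(t)$, and in this case $g_t(\pi(x))=\xi$.*

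*Proof.* By (P), the values at $x,x',x'',x'''$ have the form $\varphi*\psi$, $\varphi'*\psi$, $\varphi*\psi'$, $\varphi'*\psi'$. In case (i) we have $\varphi,\psi\ge t$, so $\varphi*\psi\ge t*t=t$.

In case (ii), $g_t$ is smaller than $g_t(0)$ at the last three values, so there it equals the sum in Proposition 1. Hence $g_t(\varphi)+g_t(\psi)=\xi$ and $g_t(\pi(x))=\min(g_t(0),\xi)$. Finally, $\pi(x)\ge t$ iff $g_t(\pi(x))\le g_t(t)$. □

## 3 FACTORIZATION IN PIECES

In this section all $\mathbf X_v$ are finite, and $T$ is Gödel's or product $t$-norm. A function *factorizes* if it is the minimum, respectively the product, of non-negative functions, each depending only on $x_C$ for a complete set $C$. As in probability theory, the factors of a product may exceed 1.

**Lemma 2** *If $\pi$ satisfies (L) and $A=\{u_1,\dots,u_j\}$ is stable, then*

$$\pi(x)=\eta_0(x_{V\setminus A})*\eta_1(x_{cl(u_1)})*\dots*\eta_j(x_{cl(u_j)})$$

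*for some functions $\eta_i$ with values in $[0,1]$.*

*Proof.* Choose a value $a_i$, depending only on $x_{bd(u_i)}$, that maximizes $\varphi_{u_i}(\cdot,x_{bd(u_i)})$. By (2) and continuity of $T$, there is $\eta_i$ with $\pi(x)=\eta_i(x_{cl(u_i)})*\pi(x[u_i{:}a_i])$. Apply these equalities successively. Since $A$ is stable, none of the replacements changes any $x_{bd(u_i)}$. □

Let $V$ be partitioned into stable sets $A_1,\dots,A_k$, where $k\ge2$. Put $W=V\setminus A_k$ and $D=2^{k-1}$. Given $x,z\in\mathbf X$ and $C\subseteq W$, let $x^C$ be equal to $z$ on $W\setminus C$ and to $x$ elsewhere. The $D$ configurations $x^C$ for which $C$ is a union of some of $A_1,\dots,A_{k-1}$ are called the *block corners* of $(x,z)$. One of them is $x=x^W$.

The next lemma adapts the use of a base point in the classical proof (Grimmett 1973).

**Lemma 3** *Let $\pi$ satisfy (L). For every $z$ there is a factorizing function $\rho_z\le\pi$ such that $\rho_z(x)=\pi(x)$ whenever $x$ minimizes $\pi$ among the block corners of $(x,z)$.*

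*Proof.* If $C\subseteq W$ is complete, the function $x\mapsto\pi(x^C)$ factorizes. Indeed, Lemma 2 applied to $A_k$ gives one factor depending on $x_C$ and, for each $u\in A_k$, one depending on the complete set $\{u\}\cup(C\cap bd(u))$.

For Gödel's $t$-norm put $\rho_z(x)=\min_{C\subseteq W}\pi(x^C)$. If $C$ contains non-adjacent vertices $u,v$, then Lemma 1(i) gives

$$\pi(x^C)\ge\min\big(\pi(x^{C\setminus\{u\}}),\pi(x^{C\setminus\{v\}})\big).$$

So the minimum may be taken over complete sets, and $\rho_z$ factorizes. Next, suppose that two configurations differ only on a stable set. By Lemma 2, the value at any coordinatewise mixture of them is at least the smaller of their values. Applying this to $A_1,\dots,A_{k-1}$ in turn, we see that the minimum is also attained at a block corner. This proves the lemma for Gödel's $t$-norm.

For product $t$-norm, the indicator of $\{\pi>0\}$ satisfies (L) for Gödel's $t$-norm. By the first part, the indicator of

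$$S_z=\{x:\pi(x^C)>0\text{ for all }C\subseteq W\}$$

factorizes, and $S_z$ contains every $x$ whose block corners all have positive values. For $x\in S_z$, the function $C\mapsto\ln\pi(x^C)$ has zero second differences in non-adjacent pairs of vertices, by (P). Its Möbius coefficients therefore vanish outside complete sets. Thus on $S_z$ the value $\pi(x)$ is a product of fixed integer powers of the values $\pi(x^C)$ with complete $C$. It follows that $\rho_z=\pi\cdot1_{S_z}$ factorizes and has the required property. □

**Theorem 1** *Let $T$ be Gödel's or product $t$-norm, let $G$ be colourable with $k\ge2$ colours, and let $\pi$ satisfy (L) on a finite $\mathbf X$. For any product probability measure $\mu$ on $\mathbf X$ and any $\varepsilon\in(0,1]$, there are factorizing functions $\rho_1,\dots,\rho_K\le\pi$ with*

$$K\le2\,\varepsilon^{-(2^{k-1}-1)}$$

*such that $\pi=\max(\rho_1,\dots,\rho_K)$ outside a set of $\mu$-measure at most $\varepsilon$.*

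*Proof.* Let $B\subseteq\mathbf X$, and draw $x,z$ independently from $\mu$. All block corners lie in $B$ with probability at least $\mu(B)^D$. This is the usual box inequality (cf. Erdős 1964): fix $x_{A_k}$, apply the Cauchy–Schwarz inequality once for each other block, and average over $x_{A_k}$ by Jensen's inequality.

Exchanges of $x$ and $z$ on blocks preserve their joint law and permute the block corners transitively. Hence, with probability at least $\mu(B)^D/D$, the configuration $x$ lies in $B$ and minimizes $\pi$ among them. By Lemma 3, some $\rho_z$ equals $\pi$ on a subset of $B$ of measure at least $\mu(B)^D/D$.

Start with $B=\mathbf X$ and repeatedly remove such a subset. The measures $\varepsilon_i$ of the remaining sets satisfy $\varepsilon_{i+1}\le\varepsilon_i(1-\varepsilon_i^{D-1}/D)$. As long as they are positive,

$$\varepsilon_{i+1}^{1-D}\ge\varepsilon_i^{1-D}+\frac{D-1}{D}\ge\varepsilon_i^{1-D}+\frac12 .$$

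Therefore $\lfloor2\varepsilon^{1-D}\rfloor$ steps suffice. □

In possibilistic terms, the index of the piece is one hidden variable adjacent to all the others. For a bipartite graph it needs at most $2/\varepsilon$ values.

## 4 MEMORY DEMANDS FOR CONTINUOUS $T$-NORMS

Now $T$ is any continuous $t$-norm, $|\mathbf X_v|\le q$ for all $v$, where $q\ge2$, and $\mu$ is the uniform probability measure on $\mathbf X$. Instead of factors we will store selected values of $\pi$ and obtain the others from rectangles. The exponent of $1/\varepsilon$ then becomes linear in the chromatic number.

### 4.1 CHOICE OF THE STORED CONFIGURATIONS

Let $\pi$ satisfy (L). With the functions from (2), put

$$F_v(x)=\{a\in\mathbf X_v:\varphi_v(a,x_{bd(v)})\ge\varphi_v(x_v,x_{bd(v)})\},\qquad\Phi(x)=\prod_{v\in V}\frac{|\mathbf X_v|}{|F_v(x)|}.$$

The set $F_v(x)$ contains $x_v$ and depends only on $x_{cl(v)}$. Moreover, $\pi(x[v{:}a])\ge\pi(x)$ for all $a\in F_v(x)$.

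**Lemma 4** *The mean of $\Phi^{1/\chi^*}$ under $\mu$ is at most $h^n$, where $h=1+\ln q$.*

*Proof.* Fix all coordinates except $x_v$, and list $\mathbf X_v$ in decreasing order of $\varphi_v$. For the $i$-th value, $|F_v(x)|\ge i$. Thus the mean of $|\mathbf X_v|/|F_v(x)|$ over $x_v$ is at most $\sum_{i\le q}1/i\le h$.

For a stable set $A$, let $\Phi_A$ be the product of the factors of $\Phi$ with $v\in A$. Given $x_{V\setminus A}$, these factors are independent, so the mean of $\Phi_A$ is at most $h^n$. Take weights $w_A$ attaining $\chi^*$. All factors are at least 1, so

$$\Phi^{1/\chi^*}\le\prod_A\Phi_A^{w_A/\chi^*}\le\sum_A\frac{w_A}{\chi^*}\Phi_A,$$

and the assertion follows. □

Let $Q\subseteq\mathbf X$. Its elements have *depth* 0. A configuration $x$ has depth at most $i+1$ if it has depth at most $i$, or if there is a rectangle at $x$ whose other three corners have depth at most $i$ and values at least $\pi(x)$.

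**Lemma 5** *For every $G$ and $\delta>0$ there are constants $C$ and $d$ with the following property. If $\pi$ satisfies (L) and $\varepsilon\in(0,1]$, then there is a set $Q$ with*

$$|Q|\le C\,q^{\omega+\delta}\,\varepsilon^{1-\chi^*}$$

*such that all configurations outside a set of measure at most $\varepsilon$ have depth at most $d$.*

*Proof.* Put $\ell=\lceil2n/\delta\rceil$, $d=n\ell$ and $s=\varepsilon(4n+1)^{-2d}h^{-n}$.

*Exceptional sets.* For $B\subseteq\mathbf X$, let $B^v$ consist of those $x$ for which $x[v{:}a]\in B$ for at least a quarter of the $a\in F_v(x)$. On a line in direction $v$, the sets $F_v(x)$ are nested. Hence all points of $B^v$ on the line belong to the largest of their sets $F_v(x)$, and at least a quarter of that set lies in $B$. This Hardy–Littlewood argument gives $\mu(B^v)\le4\mu(B)$.

Put $B^+=B\cup\bigcup_vB^v$ and

$$B_0=\{x:\Phi(x)^{1/\chi^*}>1/s\},\qquad B_i=(B_{i-1}^+)^+ .$$

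These sets increase with $i$. By Lemma 4, $\mu(B_d)\le(4n+1)^{2d}sh^n=\varepsilon$.

Let $x\notin B_i$, where $i\ge1$, and let $u,v$ be non-adjacent. More than three quarters of the $a\in F_u(x)$ satisfy $x[u{:}a]\notin B_{i-1}^+$. We also have $x\notin B_{i-1}^+$ and $F_v(x[u{:}a])=F_v(x)$. So for each such $a$, more than half of the $b\in F_v(x)$ satisfy

$$x[u{:}a],\ x[v{:}b],\ x[u{:}a][v{:}b]\ \notin B_{i-1}.\qquad(3)$$

*Random levels.* Put $r=q^{-1/\ell}$ and $R=2\ln(8dn^2\ell^2q^n)$. Give each value $a$ of each variable $v$ an independent random level $\lambda_v(a)\in\{0,\dots,\ell\}$, with $\Pr(\lambda_v(a)\ge j)=r^j$ for $j\le\ell$. Consider the following event.

(E) Whenever $1\le i\le d$, $x\notin B_i$, the vertices $u,v$ are non-adjacent, and $1\le j,j'\le\ell$ satisfy $|F_u(x)|r^j\ge R$ and $|F_v(x)|r^{j'}\ge R$, there are $a\in F_u(x)$ and $b\in F_v(x)$ satisfying (3), $\lambda_u(a)\ge j$ and $\lambda_v(b)\ge j'$.

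In any one instance, first look for $a$ using $\lambda_u$, and then for $b$ using $\lambda_v$. Each step fails with probability at most $e^{-R/2}$. There are at most $dn^2\ell^2q^n$ instances, so (E) has probability at least $3/4$.

Define

$$U(x)=\{v:|F_v(x)|\,r^{\lambda_v(x_v)+1}\ge R\},\qquad Q=\{x\notin B_0:U(x)\text{ is complete}\},$$

where the empty set counts as complete.

*The size of $Q$.* We have $\Pr(r^{\lambda_v(x_v)}\le y)\le y$ for all $y\ge0$. So for fixed $x$, the event $v\notin U(x)$ has probability at most $R/(r|F_v(x)|)$. These events are independent for distinct $v$. Summing over the possible complete sets $U$, we get

$$\Pr(U(x)\text{ is complete})\le\sum_U\prod_{v\notin U}\frac{R}{r|F_v(x)|}\le\Big(\frac{2R}{r}\Big)^nq^{\omega}\,\frac{\Phi(x)}{|\mathbf X|}.$$

Outside $B_0$ we have $\Phi\le s^{1-\chi^*}\Phi^{1/\chi^*}$. By Lemma 4, the expectation of $|Q|$ is at most

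$$(2Rh)^n\,q^{\omega+n/\ell}\,s^{1-\chi^*}.$$

Fix levels for which (E) holds and $|Q|$ is at most twice this number. Since $n/\ell\le\delta/2$, and $R$ and $h$ are $O(\ln q)$, the set $Q$ has the required size.

*The depth.* Put $i(x)=d-\sum_v\lambda_v(x_v)\in\{0,\dots,d\}$. We prove by induction on $i(x)$ that every $x\notin B_{i(x)}$ has depth at most $i(x)$.

This is clear if $x\in Q$. Otherwise $U(x)$ contains non-adjacent vertices $u,v$. Their levels are less than $\ell$, because $qr^\ell=1<R$. In particular $i(x)\ge1$. Apply (E) with $i=i(x)$, $j=\lambda_u(x_u)+1$ and $j'=\lambda_v(x_v)+1$. Each of the three new corners $y$ satisfies $\pi(y)\ge\pi(x)$, $i(y)\le i-1$ and $y\notin B_{i-1}\supseteq B_{i(y)}$. By induction they have depth at most $i-1$, so $x$ has depth at most $i$.

Thus every $x\notin B_d$ has depth at most $d$. □

### 4.2 RECONSTRUCTION

Fix $Q$ and $d$, and let $t\in(0,1]$. The *$t$-type* of a distribution $\pi$ consists of the set $Q_t=\{y\in Q:\pi(y)\ge t\}$ and, if $t$ is not idempotent, also of the list of all integer vectors $(c_y)_{y\in Q_t}$ such that

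$$\sum_y|c_y|\le3^d\qquad\text{and}\qquad\sum_yc_y\,g_t(\pi(y))\le g_t(t).\qquad(4)$$

**Lemma 6** *Let $\pi$ and $\pi'$ satisfy (P) and have the same $t$-type. If $x$ has depth at most $d$ with respect to $\pi$ and $Q$, and $\pi(x)\ge t$, then $\pi'(x)\ge t$.*

*Proof.* For idempotent $t$, use Lemma 1(i) and induction on the depth.

Otherwise we prove the following for $i\le d$. If $x$ has depth at most $i$ and $\pi(x)\ge t$, then $\pi'(x)\ge t$, and a single integer vector $c$ with $\sum|c_y|\le3^i$ satisfies both

$$g_t(\pi(x))=\sum_yc_y\,g_t(\pi(y)),\qquad g_t(\pi'(x))=\sum_yc_y\,g_t(\pi'(y)).$$

For $i=0$ take a unit vector. In the induction step, let $c',c'',c'''$ be the vectors of the other three corners, and put $c=c'+c''-c'''$. Lemma 1(ii) for $\pi$ gives the first equality and (4). The types agree, so (4) holds for $\pi'$ as well. Lemma 1(ii) for $\pi'$ now gives $\pi'(x)\ge t$ and the second equality. □

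**Theorem 2** *For every graph $G$ and $\delta>0$ there is a constant $C$ such that the following holds for every continuous $t$-norm, every $q\ge2$, every $\mathbf X$ with all $|\mathbf X_v|\le q$, and every $\varepsilon\in(0,1]$.*

*(i) If $\pi$ satisfies (L), there is a set $Q$ of at most $Cq^{\omega+\delta}\varepsilon^{1-\chi^*}$ configurations such that*

$$\pi(x)=\inf\{\pi'(x):\pi'\text{ satisfies (P) and }\pi'=\pi\text{ on }Q\}$$

*for all but a fraction $\varepsilon$ of the configurations $x$.*

*(ii) For every integer $m\ge1$, the distributions satisfying (L) can be divided into at most*

$$\exp\big(Cq^{\omega+\delta}\varepsilon^{1-\chi^*}\ln(2m)\big)$$

*classes so that any $\pi,\pi'$ in the same class satisfy $\lfloor m\pi(x)\rfloor=\lfloor m\pi'(x)\rfloor$ for all but a fraction $\varepsilon$ of the configurations $x$.*

*Proof.* (i) Take $Q$ from Lemma 5. Distributions that agree on $Q$ have the same $t$-type for every $t$. If $x$ has depth at most $d$ and $\pi(x)>0$, apply Lemma 6 with $t=\pi(x)$. If $\pi(x)=0$, there is nothing to prove.

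(ii) Assign a set $Q$ to each $\pi$ by Lemma 5, used with $\varepsilon/2$ and $\delta/2$. Put two distributions in the same class if they have the same $Q$ and the same $t$-types for $t=1/m,2/m,\dots,1$. Lemma 6, applied in both directions, shows that their rounded values agree outside the union of their exceptional sets.

To count the classes, let $K$ be the bound on $|Q|$. There are at most $(q^n+1)^K$ choices of $Q$. Consider the $m$ thresholds $t$, together with the endpoints $t^+$ for the non-idempotent ones. For each $y\in Q$, record how many of these numbers are at most $\pi(y)$. There are at most $(2m+1)^K$ such records.

Put $\xi_y=g_{\pi(y)}(\pi(y))$ if $\pi(y)$ is not idempotent, and $\xi_y=0$ otherwise. The record determines each $Q_t$. For $y\in Q_t$ it also determines whether $\pi(y)<t^+$, in which case $g_t(\pi(y))=\xi_y$, or $\pi(y)\ge t^+$, in which case $g_t(\pi(y))=0$.

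Given the record, the types are therefore determined by the signs of at most $\Lambda=m(2q^n+1)^{3^d}$ affine functions of $\xi\in\mathbf R^Q$. An arrangement of $\Lambda$ hyperplanes in dimension at most $K$ has at most $(2\Lambda+1)^K$ faces. So the logarithm of the number of classes is $O(K\ln q\,\ln(2m))$, and $\ln q=O(q^{\delta/2})$. □

### 4.3 SHARPNESS OF THE BOUNDS

An arbitrary function of the variables in one complete set satisfies (G), so the exponent $\omega$ cannot be lowered. To examine the other exponent, call a set $\mathcal C$ of words indexed by $V$ a *connected code* if any two distinct words differ on a set of vertices that induces a connected subgraph.

**Lemma 7** *Let $\mathcal C$ be a connected code and $V=\{1,\dots,n\}$. For each vertex $v$ and letter $a$, let $w_{v,a}:\mathbf X_v\to[0,1]$ be given, with disjoint supports for distinct letters. Then, for any numbers $\theta_c\in[0,1]$, the distribution*

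$$\pi(x)=\max_{c\in\mathcal C}\ \theta_c*w_{1,c_1}(x_1)*\dots*w_{n,c_n}(x_n)$$

*satisfies (G).*

*Proof.* Take a partition $(A,Z,B)$ with no edge between $A$ and $B$, and fix $x_Z$. The words that can contribute a positive value agree on $Z$. Any two of them differ only in $A$ or only in $B$. Consequently they all agree on $A$, or they all agree on $B$. Taking the common factors out of the maximum gives (1). □

**Example 1** Let $G$ be the complete $k$-partite graph with parts of size $b$, where $k\ge2$. Then $\omega=\chi^*=k$. Write $(i,j)$ for the $j$-th vertex of the $i$-th part, and let

$$\mathcal C=\Big\{x\in\mathbf Z_q^V:\sum_{i=1}^kx_{i,j}=0\text{ for }j=1,\dots,b\Big\}.$$

Distinct words differ in at least two parts, so this is a connected code with $q^{(k-1)b}$ words. By Lemma 7, the indicator of any subset of $\mathcal C$ satisfies (G) for every $t$-norm.

Let $\varepsilon=q^{-b}/4$. Any one function agrees outside a fraction $\varepsilon$ of configurations with at most $\sum_{i\le|\mathcal C|/4}\binom{|\mathcal C|}{i}\le2^{5|\mathcal C|/6}$ of these indicators. Hence every method of storing them with this accuracy needs at least $(4\varepsilon)^{1-k}/6$ bits.

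Since $b$ and $q$ are arbitrary, the exponent $\chi^*-1$ of $1/\varepsilon$ in Theorem 2 is the best possible over the graphs with $\omega=\chi^*=k$. The support of a factorizing function is described by $O(q^k)$ bits, so the exponent in Theorem 1 cannot be less than $k-1$ either. For bipartite graphs it is thus the best possible. $\diamond$

**Example 2** Let $G$ have no edges, let $n\ge4$, and let $q\ge n$ be a prime. Distinct solutions of $\sum_vx_v=\sum_vv\,x_v=0$ in $\mathbf Z_q^n$ differ in at least three coordinates. Therefore the indicator of any set of solutions satisfies (P). For $\varepsilon=q^{-2}/4$, storing these indicators requires at least $q^{n-2}/6$ bits, although $\omega=\chi^*=1$. So (L) cannot be replaced by (P) in Theorem 2. $\diamond$

## 5 SMOOTH DISTRIBUTIONS OF REAL VARIABLES

Let $\mathbf X=[0,1]^V$ with Lebesgue measure, and fix $\beta>0$ and $M\ge2$. A function is called *$\beta$-smooth* if its partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $M$, and those of the highest of these orders are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$. For $\beta=1$ these are bounded Lipschitz functions. In this section constants may depend on $G$, $\beta$, $M$ and $\delta$.

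Let $\mathcal M_T$ be the set of $\beta$-smooth distributions satisfying (L). Denote by $\mathcal H_T(\varepsilon)$ the least number of bits that suffices to describe every member of $\mathcal M_T$ with $L^1$ error at most $\varepsilon$.

### 5.1 APPROXIMATION OF POSSIBILITY DISTRIBUTIONS

We use Theorem 2 on several grids at once. Fine grids are allowed large exceptional sets, on which the approximation is then corrected by coarser ones.

**Lemma 8** *Let $\delta>0$ and $J\ge1$. To each $\pi\in\mathcal M_T$ one can assign labels $\gamma_0,\dots,\gamma_J$ and measurable functions $\sigma_0,\dots,\sigma_J:\mathbf X\to[0,1]$ so that*

*(i) $\sigma_j$ is determined by $\gamma_j,\dots,\gamma_J$, and $\gamma_j$ takes at most $e^{H_j}$ values, where*

$$H_j=C\,2^{\delta J}\,2^{j\omega/\beta}\,2^{(J-j)(\chi^*-1)};$$

*(ii) for $j<J$, we have $\sigma_j=\sigma_{j+1}$ outside a set of measure at most $3\cdot2^{j-J}$;*

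*(iii) $\|\pi-\sigma_0\|_1\le(16J+4)2^{-J}$.*

*Proof.* Divide $[0,1]$ into $\nu\ge2$ equal intervals and place $\lceil\beta\rceil$ equally spaced interior points in each. This divides $\mathbf X$ into $\nu^n$ cells and gives a product grid with $q=\lceil\beta\rceil\nu$ values per variable.

Let $f$ be the difference of two $\beta$-smooth functions. On a cell, $f$ is within $O(\nu^{-\beta})$ of a Taylor polynomial of degree less than $\lceil\beta\rceil$. Such a polynomial is bounded on the cell by a constant multiple of its largest absolute value at the grid points of the cell. Hence, if $|f|\le1/m$ at these points, then $|f|=O(1/m+\nu^{-\beta})$ on the whole cell. For each $j$, choose $m=O(2^j)$ and $\nu=O(2^{j/\beta})$ so that this bound is at most $2^{-j}$.

Apply Theorem 2(ii) to the restrictions to this grid, with $\varepsilon=2^{j-J}\lceil\beta\rceil^{-n}$ and with $\beta\delta/2$ in place of $\delta$. Let $\gamma_j$ be the class of $\pi$. The number of classes is at most $e^{H_j}$. In each class that occurs, fix a representative from $\mathcal M_T$, and let $\rho_j$ be the representative of $\gamma_j$. Then

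$$|\pi-\rho_j|\le2^{-j}\quad\text{outside a set }E_j\text{ of measure at most }2^{j-J}.$$

Here $E_j$ is the union of the cells that contain an exceptional grid point.

Put $\sigma_J=\rho_J$. For $j=J-1,\dots,0$, put $\sigma_j=\sigma_{j+1}$ where $|\rho_j-\sigma_{j+1}|\le3\cdot2^{-j}$, and $\sigma_j=\rho_j$ elsewhere. This gives (i).

Outside $E_j$ we have $|\pi-\sigma_j|\le4\cdot2^{-j}$. Consequently, outside $E_j\cup E_{j+1}$,

$$|\rho_j-\sigma_{j+1}|\le2^{-j}+4\cdot2^{-j-1}=3\cdot2^{-j},$$

which proves (ii).

It follows that $|\pi-\sigma_0|\le4\cdot2^{-j}$ outside $E_0\cup\dots\cup E_j$, a set of measure at most $2^{j+1-J}$. Therefore

$$\|\pi-\sigma_0\|_1\le4\cdot2^{-J}+\sum_{j=1}^J8\cdot2^{-j}\,2^{j+1-J},$$

which is (iii). □

**Theorem 3** *For every graph $G$, $\beta>0$, $M\ge2$ and $\delta>0$ there are $c,C>0$ such that, for every continuous $t$-norm and all sufficiently small $\varepsilon$,*

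$$c\,\varepsilon^{-\omega/\beta}\ \le\ \mathcal H_T(\varepsilon)\ \le\ C\,\varepsilon^{-\max(\omega/\beta,\ \chi^*-1)-\delta}.$$

*Proof.* Use Lemma 8 with $\delta/2$ and the least $J$ for which $(16J+4)2^{-J}\le\varepsilon$. The function $\sigma_0$ is described by $O(\sum_jH_j)$ bits, which gives the upper bound.

The set $\mathcal M_T$ contains all $\beta$-smooth distributions that depend only on the variables of a complete set of size $\omega$. The lower bound is the classical $L^1$ entropy bound for such functions of $\omega$ variables (Clements 1963). □

### 5.2 ESTIMATION OF PROBABILITY DENSITIES

For a known graph $G$, let

$$\mathcal R_N=\inf_{\hat p}\ \sup_p\ \mathbf E\|\hat p-p\|_1 .$$

Here $p$ ranges over all $\beta$-smooth probability densities with the local Markov property, and $\hat p$ over all estimators based on $N$ independent observations from $p$.

**Theorem 4** *For every graph $G$, $\beta>0$, $M\ge2$ and $\delta>0$ there are $c,C>0$ such that*

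$$c\,N^{-1/(2+\omega/\beta)}\ \le\ \mathcal R_N\ \le\ C\,N^{-1/\kappa+\delta},\qquad\kappa=\max(2+\omega/\beta,\ \chi^*).$$

*The same bounds hold if the global Markov property is required.*

*Proof.* Densities depending only on a complete set of size $\omega$ have the global Markov property. The lower bound is the classical minimax bound for $\beta$-smooth densities of $\omega$ variables; see (Yang and Barron 1999).

For the upper bound we combine the minimum distance estimator of Yatracos (1985) with chaining. We may assume that $J=\lfloor\kappa^{-1}\log_2N\rfloor\ge1$. Apply Lemma 8 with product $t$-norm, noting that $p/M\in\mathcal M_T$. The lemma produces finitely many sequences $\sigma=(\sigma_0,\dots,\sigma_J)$. For each ordered pair $\sigma,\sigma'$ of them, put $S_j=\{\sigma_j>\sigma'_j\}$. Let $\mathcal S$ be the family of all the sets $S_0$.

Let $P$ be the true measure, $P_N$ the empirical one, and $\Delta=\max_{S\in\mathcal S}|P_N(S)-P(S)|$. Among the functions $M\sigma_0$, choose $\hat p$ to minimize $\max_{S\in\mathcal S}|\int_S\hat p-P_N(S)|$. Let $f=M\sigma_0$ be the function assigned to $p/M$. Both $\{\hat p>f\}$ and $\{f>\hat p\}$ belong to $\mathcal S$, so $\|\hat p-f\|_1\le4(\|f-p\|_1+\Delta)$. Hence

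$$\|\hat p-p\|_1\le5M(16J+4)2^{-J}+4\Delta .\qquad(5)$$

To bound $\Delta$, write

$$1_{S_0}=\sum_{j<J}(1_{S_j}-1_{S_{j+1}})+1_{S_J}.$$

The $j$-th term, for $0\le j\le J$, is bounded by 1 in absolute value. By Lemma 8(ii), its second moment under $P$ is at most $6M2^{j-J}$. By Lemma 8(i), it ranges over at most $e^{2K_j}$ functions, where $K_j=\sum_{i\ge j}H_i$. Bernstein's inequality and the union bound give

$$\mathbf E\Delta\le C\sum_{j=0}^J\left(\sqrt{\frac{2^{j-J}K_j}{N}}+\frac{K_j}{N}\right).$$

The definition of $\kappa$ implies that, for $i\ge j$,

$$H_i\le C2^{J(\kappa-1+\delta)},\qquad2^{j-J}H_i\le2^{i-J}H_i\le C2^{J(\kappa-2+\delta)}.$$

Since $N\ge2^{J\kappa}$, we get $\mathbf E\Delta\le CJ^22^{-J(1-\delta)}$. As $\kappa>2$, the upper bound follows from (5). □

**Corollary 1** *Let $G$ be fixed. If $\chi^*\le2+\omega/\beta$, then $\mathcal R_N=N^{-\beta/(2\beta+\omega)+o(1)}$. If $\chi^*\le1+\omega/\beta$, then also $\mathcal H_T(\varepsilon)=\varepsilon^{-\omega/\beta+o(1)}$ for every continuous $t$-norm.*

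The first condition holds for bipartite graphs and every $\beta$. For $\beta\le1$, both conditions hold for all perfect graphs. They also hold for all planar graphs, by the four colour theorem and Grötzsch's theorem. In the Lipschitz case the rate is thus $N^{-1/4+o(1)}$ on a rectangular grid of any fixed size and dimension, and $N^{-1/6+o(1)}$ on a square grid with both diagonals in every cell.

### 5.3 NECESSITY OF THE CHROMATIC TERM

**Lemma 9** *Let $G$ be connected and let $b<n$ be a non-negative integer. Suppose that, whenever $q$ is a power of 2, there is a connected code with $q^{n-b}$ words over $q$ letters. Then, for product $t$-norm, sufficiently large $M$ and sufficiently small $\varepsilon$,*

$$\mathcal H_T(\varepsilon)\ge c\,\varepsilon^{-(n-b)/(\beta+b)},\qquad\mathcal R_N\ge c\,N^{-(\beta+b)/(\beta+n)},$$

*even if the global Markov property is required.*

*Proof.* Take an infinitely differentiable $w:\mathbf R\to[0,1]$ with support in $(0,1)$ and maximum 1. Number the letters $0,\dots,q-1$ and consider

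$$\theta\prod_vw(2x_v-1)+q^{-\beta}\sum_{c\in\mathcal C'}\prod_vw(2qx_v-c_v),\qquad(6)$$

where $\mathcal C'$ is any subset of the code. The summands have disjoint supports. The first one corresponds to an additional word consisting of a new letter, and the enlarged code is connected because $G$ is. So, up to scaling, (6) satisfies (G) by Lemma 7. For bounded $\theta$ it is $\beta$-smooth with a constant independent of $q$. Each small summand has integral $m_0=c_0q^{-\beta-n}$, where $0<c_0\le2^{-n}$.

Take $\theta=1$. By the count in Example 1, an $L^1$ accuracy of a small constant multiple of $q^{n-b}m_0$ requires a number of bits of order at least $q^{n-b}$. This gives the first bound.

For the second, divide the words into pairs and let $\mathcal C'$ contain one word of each pair, chosen independently and uniformly. Choose $\theta$ so that (6) has integral 1. This value is bounded and does not depend on the choices. Let $q\ge2$ be the least power of 2 with $q^{\beta+n}\ge N$.

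With probability at least $1-Nm_0\ge1/2$, no observation falls in the two cells of a given pair. The choice in that pair is then still uniform given the observations, so the expected error on these cells is at least $m_0$. Summing over the pairs gives $\mathcal R_N\ge q^{n-b}m_0/4$, as required. □

**Example 3** For the graph of Example 1 we have $n=kb$. As $b$ grows, the two exponents in Lemma 9 tend to $k-1$ and $1/k$. Hence both terms of the maxima in Theorems 3 and 4 are the best possible over the graphs with $\omega=\chi^*=k$. In particular, if $k\ge3$, $\beta>k/(k-2)$, and $b$ and $M$ are large, then the rate $N^{-\beta/(2\beta+\omega)}$ is not attainable, although the graph is perfect. $\diamond$

The last example shows that no bound in terms of $\omega$ alone exists, even for Lipschitz functions. It rests on a result about storage codes (Huang and Xiang 2023), (Barg et al. 2024): for every $\tau>0$ there is a triangle-free graph $G_0$, on $n_0$ vertices say, whose adjacency matrix plus the identity has rank at most $\tau n_0$ over $\mathbf F_2$. We combine copies of $G_0$ as in the construction of expander codes (Sipser and Spielman 1996).

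**Example 4** Let $\tau$ be small and let $n_1$ be a large multiple of $n_0$. On $n_1$ vertices, let $G_1,G_2,G_3$ be independent random relabellings of a disjoint union of copies of $G_0$. Call the vertex sets of these copies *blocks*. Let $G_4$ be an independent random graph with edge probability $D/n_1$, and let $G'$ be the union of the four graphs. For small $\alpha>0$, large $D$ and large $n_1$, chosen in this order, the following hold together with positive probability.

(a) *Every nonempty set of fewer than $\alpha n_1$ vertices meets some block in exactly one vertex.* A set of size $j$ violating this has $j\ge2$ and is covered by $\lfloor j/2\rfloor$ blocks of each of $G_1,G_2,G_3$. For a given set and one graph, this has probability at most

$$\binom{n_1/n_0}{\lfloor j/2\rfloor}\Big(\frac{jn_0}{2n_1}\Big)^j\le\Big(\frac{ejn_0}{2n_1}\Big)^{j/2}.$$

There are at most $(en_1/j)^j$ sets of size $j$. So (a) fails with probability at most $\sum_{j\ge2}(e^5n_0^3\alpha/8)^{j/2}<1/2$.

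(b) *Any two disjoint sets of at least $\alpha n_1$ vertices are joined by an edge.* This fails with probability at most $3^{n_1}e^{-D\alpha^2n_1}$.

(c) *The graph $G'$ has at most $\tau n_1$ triangles.* No triangle has all its edges in just one of $G_1,G_2,G_3$. Hence a given triple forms a triangle with probability $O(n_1^{-3})$, and the expected number of triangles is bounded.

Mark one vertex of each triangle. For a power $q$ of 2, consider the vectors $x\in\mathbf F_q^{n_1}$ that vanish at the marked vertices and in which, for $i=1,2,3$, every $x_v$ is the sum of the values at its $G_i$-neighbours. They form a space whose dimension does not depend on $q$ and is at least $(1-4\tau)n_1$.

Take a connectivity component, in $G'$, of the support of such a vector. Each of its vertices has a $G_i$-neighbour in this component for $i=1,2,3$. By (a), the component has at least $\alpha n_1$ vertices. By (b), every nonempty support is therefore connected, and any two of them intersect or are joined by an edge.

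Delete the marked vertices, and let $G$ be the component containing all the supports. It is connected and triangle-free, and it satisfies the assumption of Lemma 9 with $n-b\ge(1-4\tau)n_1$ and $b\le4\tau n_1$. Thus for every $\beta>0$ and $\eta>0$ there are a graph with $\omega=2$ and a constant $M$ for which $\mathcal R_N\ge cN^{-\eta}$ and, for product $t$-norm, $\mathcal H_T(\varepsilon)\ge c\,\varepsilon^{-1/\eta}$. $\diamond$

## 6 CONCLUSIONS

Strict positivity is not needed for the local Markov property to save memory, provided that a small exceptional set is tolerated. For Gödel's and product $t$-norms the distribution factorizes in boundedly many pieces outside such a set. For every continuous $t$-norm its memory demands are bounded with exponents given by the clique number and the fractional chromatic number. This answers approximate forms of both problems posed in (Vejnarová 2000). It also determines the minimax exponent for smooth Markov densities with zeros whenever $\chi^*\le2+\omega/\beta$.

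The exceptional sets are measured by a product measure, so a distribution with a very sparse support calls for a correspondingly small $\varepsilon$. Example 1 shows that this cost is real.

Three questions remain open. The first is the best exponent in Theorem 1 for $k\ge3$, which lies between $k-1$ and $2^{k-1}-1$. The second is the exact exponent in Theorems 3 and 4 for an individual graph outside the range of Corollary 1. The third is whether the reconstruction and the estimator can be made computationally efficient when the number of variables is large.
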